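# A Direct Proof of Local Linear Convergence for McCormick's Procedure for Constrained Nonlinear Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** McCormick proved that a gradient procedure for the system $G_1(x)=\dots=G_m(x)=0$, $P(x)=x$ in Hilbert space converges locally and linearly to a set of solutions. His assumptions are that nearest solutions exist, that $P$ is asymptotically nonexpansive at the solutions, that the $G_j$ are uniformly differentiable with bounded derivatives, and that these derivatives are jointly bounded below in the direction of the error. We derive this theorem and its rate estimate from one identity, under the same assumptions, for real and complex spaces. For unconstrained equations with a Lipschitz derivative, the identity also gives an explicit radius of convergence.

## I. Introduction

The gradient method of minimal errors has been studied in several settings (cf. [1, 4, 5, 7, 8, 12]). Its behavior is easiest to see for a bounded linear equation $Tx=f$ with a solution $u$. If the residual $r=Tx-f$ is not zero, the method replaces $x$ by $y=x-sT^*r$, where $s=\|r\|^2/\|T^*r\|^2$, and

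$$\|y-u\|^2=\|x-u\|^2-s\|T(x-u)\|^2. \tag{1}$$

Since $s\ge \|T\|^{-2}$, a lower bound for $T$ in the direction of the error gives linear convergence.

McCormick [7, Theorem 3] obtained the corresponding local result for constrained nonlinear systems whose solutions need not be isolated. His proof bounds the angle between the gradient and the error, compares the step size with an ideal one, and then invokes a general convergence theorem from [6]. The aim of this paper is to prove his result directly. We use the fact that (1) remains an identity in the nonlinear case after one term is added, namely $s$ times the squared norm of the Taylor remainder. The identity then contains just the quantities that the hypotheses control.

The unconstrained method goes back to Altman [1] and Fridman [4]. The shortest related arguments known to us are of two kinds. One assumes a tangential cone condition (Neubauer and Scherzer [8], Scherzer [12], Leitão and Svaiter [5]). The other treats Polyak's step [9], of which the present step is the special case for the norm of the residual, and assumes sharp growth (Davis, Drusvyatskiy, MacPhee and Paquette [3], Charisopoulos and Davis [2]). From this tradition we take the device of expanding the squared distance to a solution. To apply either argument to McCormick's theorem, one must also bound the residual from below and estimate a cross term. Our proof needs neither step (see Remark 2).

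The identity itself is elementary, and we do not claim it as new. For one scalar equation it is the energy relation of the normalized least-mean-squares filter (Sayed and Rupp [11]; cf. [10]), with the Taylor remainder in the role of the noise. Our contribution is its use in the present theorem. No result from the references is needed in the proof.

## II. Some Preliminaries

Let $H_1$ and $H_2$ be Hilbert spaces, both real or both complex. Given $D\subset H_1$ and maps $G_1,\dots,G_m:D\to H_2$ and $P:D\to D$, we seek $x$ in $D$ with

$$G_1(x)=\dots=G_m(x)=0,\qquad P(x)=x. \tag{2}$$

The procedure of [7] is

$$x_{n+1}=P\bigl(x_n-s(x_n)G(x_n)\bigr),\qquad n=0,1,2,\dots, \tag{3}$$

where

$$G(x)=\sum_{j=1}^m G_j'(x)^*G_j(x),\qquad s(x)=\frac{\sum_{j=1}^m\|G_j(x)\|^2}{\|G(x)\|^2}. \tag{4}$$

Let $E$ be a nonempty set of solutions of (2). The following are the hypotheses of [7, Theorem 3].

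i) For some $\varepsilon>0$, the set $N=\{x\in H_1:\operatorname{dist}(x,E)<\varepsilon\}$ lies in $D$.

ii) Each $x$ in $Z_N=P(N)\cap(N\setminus E)$ has a unique nearest point $u_x$ in $E$. We write $\Delta x=x-u_x$.

iii) There is a nonnegative function $\varrho$, with $\varrho(t)\to1$ as $t\to0^+$, such that

$$\|P(y)-u\|\le\varrho(\|y-u\|)\,\|y-u\|\qquad (y\in N,\ u\in E,\ y\neq u).$$

iv) On $Z_N$ each Fréchet derivative $G_j'(x)$ exists, $M_j=\sup_{x\in Z_N}\|G_j'(x)\|$ is finite, and

$$G_j(x)=G_j'(x)\Delta x+o(\|\Delta x\|)$$

uniformly as $\|\Delta x\|\to0$.

v) There is a $\gamma>0$ such that $\sum_j\|G_j'(x)\Delta x\|^2\ge\gamma^2\|\Delta x\|^2$ on $Z_N$.

We assume that $Z_N$ is nonempty, since otherwise there is nothing to prove. On $E$ the quotient in (4) is $0/0$. We therefore agree that a sequence which reaches $E$ is constant from then on, and we put $\Delta x=0$ on $E$.

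It is convenient to collect the equations in the Hilbert space $H_2^m$ by writing

$$r(x)=(G_1(x),\dots,G_m(x)),\qquad A(x)h=(G_1'(x)h,\dots,G_m'(x)h).$$

With $M=(\sum_j M_j^2)^{1/2}$, and with the argument $x\in Z_N$ suppressed, we have

$$\|A\|\le M,\qquad G=A^*r,\qquad s=\frac{\|r\|^2}{\|A^*r\|^2}\ge\frac1{M^2}\quad\text{if }G\ne0. \tag{5}$$

Condition v) says that $\|A\Delta x\|\ge\gamma\|\Delta x\|$. In particular, $\gamma\le M$.

## III. The Convergence of the Procedure

**Theorem 1** (McCormick). *Assume i)–v), and let $(1-\gamma^2/M^2)^{1/2}<k<1$. Then there is a neighborhood $N'=\{x:\operatorname{dist}(x,E)<\delta\}$, with $0<\delta\le\varepsilon$, such that for every $x_0$ in $Z_N\cap N'$ the sequence (3) is well defined, stays in $(Z_N\cap N')\cup E$, and satisfies*

$$\|\Delta x_{n+1}\|\le k\|\Delta x_n\|,\qquad n=0,1,2,\dots. \tag{6}$$

*Proof.* Fix $\eta$ in $(0,\gamma)$ so small that $c=\bigl(1-(\gamma^2-\eta^2)/M^2\bigr)^{1/2}<k$. By iii) and iv), choose $\delta$ in $(0,\varepsilon]$ so that $c\varrho(t)\le k$ for $0<t<\delta$ and

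$$\|r-A\Delta x\|\le\eta\|\Delta x\|\qquad\text{on }Z_N\cap N'. \tag{7}$$

Let $x$ be in $Z_N\cap N'$. Then $A^*r\neq0$. Otherwise $r$ would be orthogonal to $A\Delta x$, and so $\|r-A\Delta x\|\ge\|A\Delta x\|\ge\gamma\|\Delta x\|$, contrary to (7). Thus $y=x-sA^*r$ is defined. Since $s\|A^*r\|^2=\|r\|^2$,

$$\begin{aligned}\|y-u_x\|^2&=\|\Delta x\|^2-2s\operatorname{Re}\langle A\Delta x,r\rangle+s\|r\|^2\\&=\|\Delta x\|^2-s\bigl(\|A\Delta x\|^2-\|r-A\Delta x\|^2\bigr).\end{aligned} \tag{8}$$

Inserting v), (7) and $s\ge M^{-2}$ gives

$$\|y-u_x\|\le c\|\Delta x\|. \tag{9}$$

Hence $y$ is in $N'$. By iii), or trivially if $y=u_x$,

$$\|P(y)-u_x\|\le k\|\Delta x\|. \tag{10}$$

So $P(y)$ lies in $P(N)\cap N'$, and therefore in $Z_N\cap N'$ or in $E$, and its distance from $E$ is at most $k\|\Delta x\|$. The theorem follows by induction. ∎

The next two corollaries give the rate estimate of [7, Corollary 1] and the convergence to a point stated in [7, Remark 3].

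**Corollary 1.** *If the sequence in Theorem 1 never reaches $E$, then*

$$\limsup_{n\to\infty}\frac{\|\Delta x_{n+1}\|^2}{\|\Delta x_n\|^2}\le1-\frac{\gamma^2}{\sum_jM_j^2}.$$

*Proof.* Since $\|\Delta x_n\|\to0$, Theorem 1 applies to a tail of the sequence for each admissible $k$. ∎

**Corollary 2.** *The sequence in Theorem 1 converges to a point $u$ of $E$, and*

$$\|x_n-u\|\le\frac{1+k}{1-k}\,k^n\|\Delta x_0\|.$$

*Proof.* By (10) and (6), $\|x_{n+1}-x_n\|\le(1+k)k^n\|\Delta x_0\|$. Summation gives the limit $u$ and the estimate. Moreover $\operatorname{dist}(u,E)=0$, so $u$ is in $N$.

Suppose that $u$ is not in $E$, and take $v_i$ in $E$ with $v_i\to u$. Condition iii) gives $\|P(u)-v_i\|\to0$. Hence $P(u)=u$, and $u$ is in $Z_N$. By ii), its distance from $E$ is attained, which puts $u$ in $E$, a contradiction. ∎

*Remark 1.* The statement of [7, Theorem 3] leaves the starting point implicit. The general theorem from which it is deduced takes $x_0$ in $Z_{N'}=P(N')\cap(N'\setminus E)$. This set is contained in $Z_N\cap N'$, so Theorem 1 covers all those starting points. Uniqueness in ii) was not used: any choice of nearest points satisfying iv) and v) will do.

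*Remark 2.* For comparison, we carry the Polyak-step argument of [3, Theorem 3.1] over to the present hypotheses. One first derives sharp growth of the residual from v) and (7):

$$\|r\|\ge(\gamma-\eta)\|\Delta x\|. \tag{11}$$

Next one obtains a substitute for weak convexity from the Cauchy–Schwarz inequality:

$$\operatorname{Re}\langle A\Delta x,r\rangle\ge\|r\|^2-\eta\|r\|\,\|\Delta x\|. \tag{12}$$

One then inserts (12) in the first line of (8) and applies (11) twice. For $\eta<\gamma/3$, the result is

$$\|y-u_x\|^2\le\Bigl(1-\frac{(\gamma-\eta)(\gamma-3\eta)}{M^2}\Bigr)\|\Delta x\|^2.$$

The tangential cone argument also starts from (11), which turns (7) into $\|r-A\Delta x\|\le\frac{\eta}{\gamma-\eta}\|r\|$. For this step size it requires a cone constant below $1/2$ (cf. [5, Theorem 3.4]), which again means $\eta<\gamma/3$.

These arguments were designed for nonsmooth and for ill-posed problems, and they are already short. In the present setting, completing the square in (8) removes (11), (12) and the work of combining them. It also gives the larger decrease $\gamma^2-\eta^2$ on the whole range $\eta<\gamma$, which we use in the next section.

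## IV. Unconstrained Equations

When there is no constraint, an explicit bound for the remainder makes the neighborhood in Theorem 1 explicit.

**Theorem 2.** *Assume i)–v) with $P$ the identity. Suppose also that the $G_j$ are Fréchet differentiable throughout $N$ and that $\|A(x)-A(z)\|\le L\|x-z\|$ for $x,z$ in $N$. If $x_0$ is in $N$ and $L\|\Delta x_0\|<2\gamma$, then the sequence (3) is well defined and satisfies (6) with*

$$k^2=1-\frac{\gamma^2-\frac14L^2\|\Delta x_0\|^2}{M^2}<1.$$

*Proof.* Here $Z_N=N\setminus E$. For $x$ in this set the segment from $u_x$ to $x$ lies in $N$, so

$$\|r(x)-A(x)\Delta x\|=\Bigl\|\int_0^1\bigl(A(u_x+t\Delta x)-A(x)\bigr)\Delta x\,dt\Bigr\|\le\tfrac12L\|\Delta x\|^2.$$

Thus the inequality in (7) holds with $\eta=\frac12L\|\Delta x_0\|<\gamma$ whenever $\|\Delta x\|\le\|\Delta x_0\|$. At such a point the step is defined and satisfies (9), exactly as before, now with $c=k$. Since $P(y)=y$, induction completes the proof. ∎

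*Remark 3.* Two examples show the reach of Theorem 2.

a) *Singular linear equations.* Let $m=1$ and $G_1(x)=Tx-f$ on $D=H_1$, where $T\neq0$ is bounded with closed range and $f$ is in that range. Let $E$ be the set of all solutions. Then $\Delta x$ is orthogonal to the null space of $T$, so v) holds because the range is closed. Since $L=0$ and $\varepsilon$ is arbitrary, we recover the global convergence noted in [7, Remark 4b], with factor $(1-\gamma^2/\|T\|^2)^{1/2}$.

b) *The constant 2 cannot be increased.* For one real equation in one unknown, (3) with $P$ the identity is Newton's method, and we may use a cycle of the kind familiar from its theory (cf. [13]). Take $G_1(x)=3x-x|x|$, $E=\{0\}$ and $1<\varepsilon<3/2$. Then $L=2$ and $\gamma=3-2\varepsilon$ are admissible, and the iterates from $x_0=1$ alternate between $1$ and $-1$. As $\varepsilon$ decreases to $1$, the ratio $L\|\Delta x_0\|/\gamma$ tends to $2$.
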